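# Checking Brackets Without Matching Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a transformer find the partner of a closing bracket in order to check it? Weiss, Goldberg and Yahav (2021) proved that their language RASP solves Dyck-$k$, at unbounded depth, with a number of layers and heads independent of $k$. Their proof and later constructions work by retrieving that partner. We give a simpler proof that never looks for it. A stack is an array to which every bracket adds a signed number, so a single average reads off a cell. This yields a pure RASP program with three aggregations and a correctness proof of a few lines. We also translate the program into explicit weights of width 10 for every $k$, and show that no causal program with polynomially bounded integer values uses fewer layers.

## 1 Introduction

We give a short proof of the main expressiveness result of Weiss et al. (2021): for every $k$, a RASP program with a fixed number of layers and heads labels each prefix of its input as a balanced Dyck-$k$ word, an unfinished one, or an illegal one. The result is stated in their Sections 1 and 4 and established in their Appendix B. Our whole program appears in Figure 1.

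```
1  sign   = indicator(val>0) - indicator(val<0);
2  prevs  = select(indices,indices,<=);
3  depth  = (indices+1) * aggregate(prevs,sign);
4  level  = depth + indicator(val<0);
5  cell   = aggregate(prevs and select(level,level,==), val);
6  failed = aggregate(prevs, indicator(val<0 and cell!=0)) > 0;
7  dyck   = "F" if failed else ("T" if depth==0 else "P");
```

*Figure 1. A RASP program for Dyck-$k$. Here `val` is the elementwise lookup sending the opener of type $t\in\{1,\dots,k\}$ to $t$, its closer to $-t$, and any neutral token to $0$. Nothing else depends on $k$.*

The earlier constructions that we know for unbounded depth share one plan. They assign each bracket a nesting level, use the fact that a closer's partner is the last earlier opener on its level, and build an attention pattern that isolates this opener. Weiss et al. isolate it in two ways. The first ranks the brackets within each level and looks up the preceding rank, for a total of four layers with up to two heads each. The second needs three one-head layers, but extends RASP with an argmax operation, `select_best`. Both test separately for negative depth. Yao et al. (2021) attend to the nearest opener of the right depth in order to generate Dyck languages, and Hayakawa and Sato (2024) do so in a five-layer recognizer of width $O(\log k)$.

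Our proof needs no description of the partner, no means of isolating it, and no test for negative depth. It replaces all three with one observation: *a closer is correct exactly when the signed types seen so far on its level sum to zero.*

The levels and the final scan for errors (lines 1–4 and 6) follow Weiss et al., and counting levels is classical (e.g., Barrington and Corbett, 1989). Cancellation between matching brackets also has precedents. Magniez et al. (2009) use it in height-dependent hashes for randomized streaming algorithms. Wen et al. (2023) use it in transformers that generate Dyck words of bounded depth $D$, with feed-forward width $O(k^2D^2)$. Our contribution is to confine the cancellation to one level, where it becomes an exact scalar test valid at any depth.

Section 3 contains the complete proof, which uses no outside results. Section 3.1 and Section 4 are additions on which it does not depend.

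## 2 Overview

**The task.** The input consists of openers and closers of types $1,\dots,k$, and possibly neutral tokens. Read it from left to right with an initially empty stack. An opener pushes its type, and a neutral token does nothing. A closer pops the stack if its own type is on top, and otherwise *fails*. A string is *legal* if no step fails, and *balanced* if in addition the stack ends empty. The balanced strings form Dyck-$k$, and the legal strings are their prefixes.

The task *Dyck-$k$-PTF* is to output, at each position, `T` if the prefix ending there is balanced, `P` if it is legal but not balanced, and `F` if it is illegal.

**The computational model.** A RASP program starts from the sequences `tokens` and `indices` $=0,\dots,n-1$, which it may transform elementwise. The selector `select(x,y,∘)` chooses, for each position $i$, the positions $j$ with $x_j\circ y_i$. Selectors may be combined by Boolean operations. The operation `aggregate(S,x)` returns at $i$ the exact mean of $x_j$ over the positions that `S` chooses for $i$. Each aggregation counts as one head, and must lie in a later layer than every aggregation it depends on.

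**Example: `[]([)]`.** Give round brackets type 1 and square brackets type 2.

| token | `[` | `]` | `(` | `[` | `)` | `]` |
|---|---|---|---|---|---|---|
| signed type | 2 | −2 | 1 | 2 | −1 | −2 |
| depth | 1 | 0 | 1 | 2 | 1 | 0 |
| level | 1 | 1 | 1 | 2 | 2 | 1 |
| sum so far on this level | 2 | **0** | 1 | 2 | **1** | **−1** |
| output | P | T | P | P | F | F |

The first pair cancels and leaves level 1 clean for the next opener. The closer `)` leaves the remainder $2-1$ on level 2, which exposes the mismatch.

## 3 The RASP solution

**Theorem.** *For every $k\ge1$, the program in Figure 1 solves Dyck-$k$-PTF on inputs of every length and nesting depth. It is in pure RASP, and has three layers with one head each.*

For an input $w_0\cdots w_{n-1}$, let $v_i$ be the signed type of $w_i$, as given by `val`. Let $c_i$ be $1$ if $w_i$ is a closer and $0$ otherwise. Define the depth, level and level sum by

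$$
d_i=\sum_{j\le i}\operatorname{sgn}v_j,\qquad
\ell_i=d_i+c_i,\qquad
b_i=\sum_{j\le i,\ \ell_j=\ell_i}v_j ,
$$

with $d_{-1}=0$. If the prefix ending at $i$ is legal, then $d_i$ is the height of its stack.

**Lemma.** *Suppose that no step before $i$ fails and that $w_i$ is a closer. Then step $i$ succeeds if and only if $b_i=0$.*

*Proof.* Keep the stack in an array with cells $0,1,2,\dots$, with its bottom in cell 1 and with $0$ in every unoccupied cell. Consider a step $j<i$. Pushing $t$ changes cell $d_j=\ell_j$ from $0$ to $t$. Popping $t$ changes cell $d_j+1=\ell_j$ from $t$ to $0$. A neutral token changes nothing. In every case, *step $j$ adds $v_j$ to cell $\ell_j$*.

Just before step $i$, cell $\ell_i$ therefore holds $b_i-v_i$. Since $\ell_i=d_{i-1}$, this is the top of the stack, or $0$ if the stack is empty. The step succeeds exactly when this number is the closer's type $-v_i$, that is, when $b_i=0$. ∎

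*Proof of the theorem.* Lines 3 and 4 compute $d_i$ and $\ell_i$. Line 5 computes $b_i$ divided by the number of selected positions, which is positive because $i$ selects itself. Call $i$ *flagged* if $w_i$ is a closer and $b_i\ne0$. Line 6 then tests whether some $j\le i$ is flagged.

Only closers can fail. By the lemma, a legal prefix contains no flagged position, and the first failing step of an illegal prefix is flagged. So `failed` holds exactly on the illegal prefixes. A legal prefix is balanced exactly when its depth is $0$, so line 7 is correct. The only aggregations are on lines 3, 5 and 6. ∎

### 3.1 Relation to a Transformer

Weiss et al. stop at the number of layers and heads. The program in Figure 1 is small enough that we can also give weights.

**The architecture.** Each layer has one causal head and a ReLU feed-forward sublayer, both with residual connections. The head scores each $j\le i$ by the cosine between an affine query at $i$ and an affine key at $j$, as in query-key normalization (Henry et al., 2020). It then averages its values over the positions of highest score. This average-hard attention is the idealization that RASP selectors model. There is no positional encoding, and position $0$ holds a neutral beginning-of-sequence (BOS) token.

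**Proposition 1.** *For every $k$, there is such a transformer with three layers and width 10 in which one output coordinate is positive, zero or negative according as the correct label is `P`, `T` or `F`.*

*Proof.* Embed each token as $(v,s,c,\beta)$, where $s=\operatorname{sgn}v$ and $\beta$ is the indicator of BOS. Append six coordinates $p,q,r,a,e,z$, initially zero.

*Layer 1.* With a constant nonzero query and key, the head averages $s$ and $\beta$ over the prefix. It writes $p_i=d_i/(i+1)$ and $q_i=1/(i+1)$. The feed-forward sublayer writes

$$r_i=\operatorname{ReLU}(q_i+c_i-1)=c_i/(i+1).$$

*Layer 2.* Use $(p_i+r_i,\,q_i)=(\ell_i,1)/(i+1)$ as both query and key. The cosine attains its maximum, $1$, exactly when $\ell_j=\ell_i$. (This equality test is due to Yao et al., 2021; see also Merrill and Sabharwal, 2024.) Averaging $v$ therefore writes the value of `cell` into $a_i$. Since $|a_i|\le k$, the feed-forward sublayer can write

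$$e_i=\operatorname{ReLU}(a_i-k+kc_i)+\operatorname{ReLU}(-a_i-k+kc_i)=c_i|a_i|.$$

This is positive at flagged positions and zero elsewhere.

*Layer 3.* Use query $(1,0)$ and key $(e_j,1)$, and average $s$ into $z$. The feed-forward sublayer is zero. On a legal prefix all scores are $0$, so $z_i=d_i/(i+1)$, which is zero for `T` and positive for `P`. On an illegal prefix the highest score is attained only at flagged positions. These are all closers, so $z_i=-1$. ∎

## 4 Implications and insights

**The role of `select_best`.** Weiss et al. introduce this operation to bring Dyck-2 down to three layers and one head. By the theorem, RASP reaches that size without it, for every $k$.

**Tightness of the bound.** Call a program *causal* if position $i$ only ever selects positions $j\le i$. Call it *polynomially bounded* if, on inputs of length $n$, all values passed to `aggregate` are integers of absolute value $n^{O(1)}$. The program in Figure 1 has both properties, since it aggregates only integers in $[-k,k]$.

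**Proposition 2.** *For $k\ge2$, no causal, polynomially bounded RASP program with two layers solves Dyck-$k$-PTF, whatever its number of heads, elementwise operations and selection predicates.*

The proof is in Appendix A. Within this class, both our three layers and our three aggregations are therefore the fewest possible. We make no such claim for programs that look ahead or use larger numbers.

## 5 Conclusions

Pushes and successful pops are additions to an array, so the top of a stack can be read by summing over one level. This proves the Dyck-$k$ theorem of Weiss et al. in full with three averages: one for the depth, one for the stack cell, and one for earlier errors. Our results concern what transformers can represent, and we have not tested whether training finds this solution.

## Appendix A. Two causal layers do not suffice

We prove Proposition 2. Bhattamishra et al. (2024) use a fooling set to prove a one-layer lower bound for Dyck languages. To handle a second layer we follow an idea of Chen et al. (2024), and first restrict to prefixes that the first layer cannot tell apart.

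Fix a two-layer program as in the proposition and a large integer $m$. We consider inputs $xy$ with $|x|=m(3+6m^2)$ and $|y|=3m$, so that $n=O(m^3)$.

The *state* of a position consists of its index, its token, and, for each first-layer aggregation, the number of positions it selects and the sum of their values. Second-layer selectors and values depend only on the states of the positions involved. The output at a position depends only on its state and its second-layer counts and sums.

**The sketch of a prefix.** For each first-layer aggregation, each position of $y$, and each token that could stand there, record the count and the sum drawn from $x$. Call this integer vector $\sigma(x)$. It has $O(m)$ entries of absolute value $n^{O(1)}$. It is also additive: $\sigma(x)=\sum_j g(j,x_j)$ for some function $g$, because first-layer selectors and values see only tokens and indices.

**Many stacks with one sketch.** Divide $x$ into $m$ blocks. Each block is `(((` followed by $m^2$ slots of six tokens. A slot is either *idle*, `() () ()`, or *dipping*, `)) () ((`. Both kinds leave the stack unchanged.

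Fix a block. There are $2^{m^2}$ choices for its set of dipping slots, but only $2^{O(m\log m)}$ possible contributions to $\sigma$. So two different sets contribute equally. By additivity we may remove their intersection and assume that they are disjoint.

Take the last slot in their union, and replace its middle `()` by `)[` in both versions of the block. The contributions remain equal, and both versions remain legal. The version in which this slot dips now leaves `[((` on the stack, while the other leaves `(([`.

Choosing a version of each block independently gives $2^m$ legal strings $x$ with a common sketch and pairwise different stacks of height $3m$. Let $y(x)$ be the string of closers that empties the stack of $x$. Among these strings, $x\,y(x')$ is balanced if and only if $x=x'$.

**Fooling the second layer.** On the input $x\,y(x')$, the states in the first part depend only on $x$, by causality. The states in the second part depend only on $x'$, because the sketch is common.

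For each $x$, record the state of the last position on $x\,y(x)$, together with the second-layer counts and sums that this position draws from the first part. There are only $n^{O(1)}<2^m$ possible records, so some $x\ne x'$ have the same record.

Now compare the inputs $x\,y(x')$ and $x'\,y(x')$. Their second parts have identical states, so the last position has the same state on both and draws the same counts and sums from the second part. This state is also its state on $x\,y(x)$. Hence, from the first part of $x\,y(x')$, it draws the counts and sums in the record of $x$, which equal those in the record of $x'$. The two inputs therefore receive the same final output, although only one of them is balanced. ∎
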